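\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[top=1in,bottom=1in,left=1.15in,right=1.15in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\inp}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Obj}{\mathrm{Obj}}
\newcommand{\Feas}{\mathrm{Feas}}
\newcommand{\Gap}{\mathrm{Gap}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The optimal feasibility rate of deterministic linearized augmented Lagrangian methods with prescribed penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
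In this paper, we determine how far the guarantees of the G\"uler-type accelerated linearized augmented Lagrangian method (GLALM) of Zhou, Hou, Cai and Sun can be improved without larger penalties. We consider all deterministic methods whose $k$th iteration evaluates one gradient of the $L$-smooth part of the objective and solves exactly one proximal augmented Lagrangian subproblem with penalty at most $\beta_k$. The initial distance to a solution is at most $R$, and the norm of a multiplier has a fixed bound. The dimension and the norm of the constraint matrix are unrestricted. For every sequence $\beta_k\to\infty$, we prove that the smallest worst-case constraint violation after $N$ iterations is
\[
(1+o(1))\frac{\sqrt L\,R}{\sum_{k=1}^N k\sqrt{\beta_k}}.
\]
For the penalties $\beta_k=\beta k$ of GLALM this is $(\frac52+o(1))\sqrt{L/\beta}\,R\,N^{-5/2}$, while GLALM itself has order $N^{-2}$. For arbitrary $\beta_k$ and every $N$, we determine the optimal objective error and constraint violation up to absolute constants. The upper bounds come from a new G\"uler-type method, which also has the rate $O(N^{-2})$ with a constant penalty. Finally, faster feasibility requires larger ratios of penalty to proximal parameter. With the ratios and the dual coefficient of GLALM, the factor $1/(2-\alpha)$ in its gap bound can be lowered to $1/2$ and no further.
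\end{abstract}

\textbf{Keywords:}\quad Lower complexity bound; Linearized augmented Lagrangian; G\"uler-type acceleration; Penalty parameter; Feasibility

\medskip
\textbf{AMS subject classifications:}\; 90C25; 90C60; 68Q25

\section{Introduction}

G\"uler's acceleration of the proximal point algorithm \cite{guler} gains a factor of two over Nesterov's extrapolation by using a negative term that the usual analysis discards. Kim and Fessler \cite{kf} obtained the same gain for smooth minimization, and Jang, Das Gupta and Ryu \cite{jang} for composite minimization. In these three settings, lower bounds show that nothing more can be gained \cite{drori,jang}. Recently, Zhou, Hou, Cai and Sun \cite{zhou} carried the technique to linearly constrained problems. We ask how much room for improvement remains there.

Consider the problem
\begin{equation}\label{P}
\min_{x\in X}\;F(x):=f(x)+g(x),\quad\text{s.t. }Ax=b,
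\end{equation}
where $X\subseteq\R^n$ is closed and convex, $f,g:\R^n\to\R$ are convex, and $f$ is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz on $\R^n$. An iteration of the linearized augmented Lagrangian method (LALM) evaluates $\nabla f$ once and computes
\begin{equation}\label{sub}
\argmin_{x\in X}\Big\{g(x)+\inp{v,x}+\frac{\rho}{2}\norm{Ax-b}^2+\frac{\tau}{2}\norm{x}^2\Big\}.
\end{equation}
The vector $v$ collects the gradient, the multiplier and the proximal center. We call $\rho\ge0$ the penalty and $\tau>0$ the proximal parameter.

Xu \cite{xu} proved that LALM converges at the rate $O(1/N)$ with a constant penalty, and that an accelerated version converges at the rate $O(1/N^2)$ with linearly growing penalties. The G\"uler-type version, GLALM, has parameters $\gamma>0$, $\kappa\in[1,2)$ and $\eta\ge2L$, and uses $\rho=\kappa\gamma k/2$ and $\tau=\eta/k$ at iteration $k$. With $\alpha=2L/\eta$, the proof of \cite[Theorem 4.1]{zhou} shows that its output $\bar x$ satisfies, for every $z$,
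\begin{equation}\label{source}
F(\bar x)-F(x^*)-\inp{z,A\bar x-b}\le\frac{1}{N(N+1)}\Big(\frac{\eta}{2-\alpha}\norm{x^1-x^*}^2+\frac{\norm z^2}{\kappa\gamma}\Big).
\end{equation}
Hence $|F(\bar x)-F(x^*)|$ and $\norm{A\bar x-b}$ are both $O(1/N^2)$.

Other accelerated methods either keep $f$ in the subproblem or let the penalty grow faster. Accelerating the multiplier gives $O(1/N^2)$ with a constant penalty when $f$ is not linearized; see \cite{heyuan,yanhe} and the references there. The methods of \cite{bot,he26} linearize $f$ and extrapolate both variables, but the coefficient of $\norm{Ax}^2$ in their subproblems has order $k^2$. As for lower bounds, Ouyang and Xu \cite{ox} treat methods that use $A$ only through matrix-vector products. Li and Lin \cite{lilin} treat alternating minimization over two blocks, and Chen et al.\ \cite{chen} treat linear-span methods built on the linearized alternating direction map. These bounds do not cover exact solutions of \eqref{sub}. The closest results are those of \cite{jang}, which concern the proximal gradient oracle and, separately, the proximal oracle with prescribed step sizes. In LALM the primal and dual limitations act together, and their interaction determines the feasibility rate.

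Our results hold for deterministic methods whose $k$th penalty is at most $\beta_k$, over instances with $\norm{x^1-x^*}\le R$ and $\norm{z^*}\le Z$. As in \eqref{source}, neither $n$ nor $\norm A$ is restricted. Section \ref{s2} gives the precise model. We make three contributions.
\begin{itemize}
\item We determine the optimal feasibility rate, including its leading constant, whenever $\beta_k\to\infty$ (Theorem \ref{sharp}). For the penalties of GLALM it has order $N^{-5/2}$. The lower bound holds even when $z^*=0$. It is caused by the linearization, since the order $N^{-3}$ is attainable when $f$ is affine.
\item For arbitrary $\beta_k$, we determine the optimal objective error and constraint violation up to absolute constants (Theorem \ref{general}). The optimal objective error can be much larger than the sum of the natural primal and dual terms.
\item We attain these bounds with an averaged G\"uler-type LALM (AGLALM, Algorithm \ref{alg}), which has the rate $O(1/N^2)$ with a constant penalty. With the same ratios $\rho/\tau$ as GLALM, it replaces $2-\alpha$ by $2$ in \eqref{source}. For these ratios this is exactly optimal for every $N$ (Theorem \ref{ratio} and Remark \ref{rratio}).
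\end{itemize}

\begin{table}[htbp]
\centering\small
\caption{Earlier guarantees and optimal rates for fixed $L,R,Z,\beta>0$.}
\medskip
\begin{tabular}{llll}
\toprule
Penalty bound & Result & $|F(\bar x)-F(x^*)|$ & $\norm{A\bar x-b}$\\
\midrule
$\beta_k=\beta$ & LALM \cite{xu} & $O(N^{-1})$ & $O(N^{-1})$\\
 & Theorem \ref{general} & $\Theta(N^{-2})$ & $\Theta(N^{-2})$\\
\midrule
$\beta_k=\beta k$ & GLALM \cite{zhou} & $O(N^{-2})$ & $O(N^{-2})$\\
 & Theorem \ref{sharp} & $\sim LR^2N^{-2}$ & $\sim\frac52\sqrt{L/\beta}\,R\,N^{-5/2}$\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{s3} presents and analyzes AGLALM. Section \ref{s4} constructs the worst-case instances, Section \ref{s5} derives the optimal rates, and Section \ref{s6} concludes.

\section{Notation and Preliminaries}\label{s2}

All norms are Euclidean, and $\sim$ means that the ratio of two sequences tends to one. We fix $L,R>0$, $Z\ge0$ and positive numbers $\beta_1,\beta_2,\dots$. A KKT pair of \eqref{P} is a pair $(x^*,z^*)$ with $x^*\in X$, $Ax^*=b$ and
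\begin{equation}\label{kkt}
Q(x):=F(x)-F(x^*)-\inp{z^*,Ax-b}\ge0\quad\text{for all }x\in X.
\end{equation}
The class $\mathcal P(L,R,Z)$ consists of all problems \eqref{P}, in all dimensions, together with a starting point $x^1\in\R^n$ and a KKT pair such that $\norm{x^1-x^*}\le R$ and $\norm{z^*}\le Z$.

\medskip\noindent\textbf{Methods.}
A method is deterministic and knows $A,b,x^1,L,R,Z$, the $\beta_k$ and the number $N$ of iterations. It learns about $f$, $g$ and $X$ only as follows. At iteration $k$ it chooses any $y^k\in\R^n$ and receives $f(y^k)$ and $\nabla f(y^k)$. It then chooses any $v^k\in\R^n$, $\rho\ge0$ and $\tau>0$, and receives the solution of \eqref{sub} with $v=v^k$, together with the value of $g$ there. After $N$ iterations it outputs a point $\bar x$. No linear-span condition is imposed. All errors are defined to be $+\infty$ if $\bar x\notin X$.

\medskip\noindent\textbf{Optimal errors.}
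Taking the infimum over methods that always use $\rho\le\beta_k$ at iteration $k$, we set
\[
\Feas_N=\inf_{\text{methods}}\ \sup_{\mathcal P(L,R,Z)}\norm{A\bar x-b}.
\]
We define $\Obj_N$ and $\Gap_N$ in the same way from $|F(\bar x)-F(x^*)|$ and $Q(\bar x)$. All three are nondecreasing in $Z$. GLALM is such a method with $\beta_k=\kappa\gamma k/2$.

We shall use two elementary facts.

\begin{lemma}[{\cite[Theorem 2.1.5]{nesbook}}]\label{coco}
If $f$ is convex and $L$-smooth on $\R^n$, then for all $y,y'$,
\[
f(y)-f(y')\le\inp{\nabla f(y),y-y'}-\frac1{2L}\norm{\nabla f(y)-\nabla f(y')}^2.
\]
\end{lemma}

\begin{lemma}\label{tk}
Let $t_0=0$ and $2t_k=1+\sqrt{1+4t_{k-1}^2}$. Then, for $k\ge1$,
\[
2t_k+1\le\bar t_k:=k+2+\tfrac12\ln k.
\]
\end{lemma}
\begin{proof}
We have $t_1=1$ and $t_k\ge t_{k-1}+\frac12$, so $t_{k-1}\ge k/2$ for $k\ge2$. Hence $2t_k\le 2t_{k-1}+1+\frac1{4t_{k-1}}\le2t_{k-1}+1+\frac1{2k}$ for $k\ge2$. Summation gives the claim.
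\end{proof}

\section{The averaged G\"uler-type LALM}\label{s3}

This section provides the upper bounds. The method has parameters $p>0$ and $q\in(0,\infty]$, with $1/\infty=0$, and weights $a_k>0$ and $\nu_k\ge0$. We put $W_0=0$ and
\begin{equation}\label{par}
W_k=\sum_{i=1}^ka_i,\qquad\theta_k=\frac{a_k}{W_k},\qquad\rho_k=\frac1{W_k}\Big(\frac{a_k^2}{4q}+\nu_k^2\Big),\qquad\tau_k=\frac{4p}{W_k}.
\end{equation}

\begin{algorithm}[htbp]
\caption{Averaged G\"uler-type LALM (AGLALM)}\label{alg}
\begin{algorithmic}[1]
\Require $\hat x^1=x^1_{ag}=x^1$, $d^1=0$ and $z^1=\hat z^1=s^1=0$
\For{$k=1,\dots,N$}
\State Compute
\begin{align}
&x^k_{md}=\frac{2W_{k-1}x^k_{ag}+a_k\hat x^k}{W_{k-1}+W_k},\qquad G^k=\nabla f(x^k_{md})\label{xmd}\\
&G^k_{ag}=\frac1{W_k}\sum_{i=1}^ka_iG^i,\qquad d^k=d^{k-1}+\frac{a_{k-1}}{4p}(G^k-G^{k-1})\ \text{ if }k\ge2\label{d}\\
&z^k_{md}=(1-\theta_k)z^k+\theta_k\hat z^k-\frac{2\nu_k}{W_k}s^k\label{zmd}\\
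&\begin{aligned}x^{k+1}=\argmin_{x\in X}\Big\{&g(x)+\inp{G^k_{ag}-A^\top z^k_{md},x}+\frac{\rho_k}2\norm{Ax-b}^2\\
&+\frac{\tau_k}2\big\Vert x+d^k-\tfrac12(x^1+\hat x^k)\big\Vert^2\Big\}\end{aligned}\label{x}\\
&\hat x^{k+1}=2(x^{k+1}+d^k)-\hat x^k\label{xhat}\\
&x^{k+1}_{ag}=(1-\theta_k)x^k_{ag}+\theta_kx^{k+1},\qquad r^k=Ax^{k+1}-b\label{xag}\\
&z^{k+1}=z^k_{md}-\rho_kr^k,\quad\hat z^{k+1}=\hat z^k-\frac{a_k}{2q}r^k,\quad s^{k+1}=s^k+\nu_kr^k\label{z}
\end{align}
\EndFor
\Ensure $x^{N+1}_{ag}$, or $\tilde x^{N+1}=\sum_{k=1}^N\nu_kx^{k+1}/\sum_{k=1}^N\nu_k$ if some $\nu_k>0$
\end{algorithmic}
\end{algorithm}

Step \eqref{x} has the form \eqref{sub}, and both outputs lie in $X$. Step \eqref{xhat} is the extrapolation of \cite{zhou} at the endpoint $\alpha=0$, corrected by $d^k$. The subproblem uses averaged gradients and multipliers, in the manner of \cite{nes05}. This averaging is what permits small penalties.

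\begin{theorem}\label{upper}
Suppose that
\begin{equation}\label{cond}
La_k^2\le2p(W_{k-1}+W_k),\qquad k=1,\dots,N.
\end{equation}
Then, for every $x\in X$ with $Ax=b$, Algorithm \ref{alg} satisfies
\begin{equation}\label{master}
W_N\big(F(x^{N+1}_{ag})-F(x)\big)+\frac{W_N^2}{4q}\norm{Ax^{N+1}_{ag}-b}^2+\norm{s^{N+1}}^2\le p\norm{x^1-x}^2.
\end{equation}
\end{theorem}

\begin{proof}
We first estimate $g$. By \eqref{xhat} and \eqref{z}, the optimality condition of \eqref{x} says that the vector $\xi^k$ defined by
\begin{equation}\label{xi}
W_k\xi^k=-\sum_{i=1}^ka_iG^i+W_kA^\top z^{k+1}-2p(\hat x^{k+1}-x^1)
\end{equation}
satisfies $D_k(y):=W_k\big(g(y)-g(x^{k+1})-\inp{\xi^k,y-x^{k+1}}\big)\ge0$ for all $y\in X$. With $\xi^0=0$ and $D_0=0$, identity \eqref{xi} also holds for $k=0$, and
\[
D_k(x)-D_{k-1}(x)+D_{k-1}(x^{k+1})=a_k\big(g(x)-g(x^{k+1})\big)+\inp{W_k\xi^k-W_{k-1}\xi^{k-1},x^{k+1}-x}.
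\]
The left-hand sides have a nonnegative sum over $k=1,\dots,N$; this is the ``be the leader'' argument of \cite{kv}. Convexity of $g$ then gives
\begin{equation}\label{btl}
W_N\big(g(x^{N+1}_{ag})-g(x)\big)\le\sum_{k=1}^N\inp{W_k\xi^k-W_{k-1}\xi^{k-1},x^{k+1}-x}.
\end{equation}
Let $S_k=\sum_{i\le k}a_ir^i=W_k(Ax^{k+1}_{ag}-b)$, so that $\hat z^{k+1}=-S_k/(2q)$. From \eqref{par}, \eqref{zmd} and \eqref{z},
\[
W_kz^{k+1}-W_{k-1}z^k=-\frac{a_k}{4q}(S_{k-1}+S_k)-\nu_k(s^k+s^{k+1}).
\]
The inner products of these vectors with $A(x^{k+1}-x)=r^k$ telescope. Substituting \eqref{xi} into \eqref{btl}, we obtain
\begin{equation}\label{gpart}
\begin{aligned}
&W_N\big(g(x^{N+1}_{ag})-g(x)\big)+\frac{\norm{S_N}^2}{4q}+\norm{s^{N+1}}^2\\
&\qquad\le\sum_{k=1}^N\inp{2p(\hat x^k-\hat x^{k+1})-a_kG^k,\;x^{k+1}-x}.
\end{aligned}
\end{equation}

Next we estimate $f$. For this proof only, put $x^{N+1}_{md}=x^{N+1}_{ag}$ and $G^{N+1}=\nabla f(x^{N+1}_{ag})$, and define $d^{N+1}$ by \eqref{d}. Let $\Lambda_0=0$, $\Lambda_k=(W_{k-1}+W_k)/2$ for $1\le k\le N$, and $\Lambda_{N+1}=W_N$. Let $Y^0=0$ and $Y^k=\Lambda_k(x^k_{md}-x)$. For $k=1,\dots,N+1$, take the inequality $f(x^k_{md})-f(x)\le\inp{G^k,x^k_{md}-x}$ with weight $\Lambda_k-\Lambda_{k-1}$. For $k=1,\dots,N$, take Lemma \ref{coco} at $(y,y')=(x^{k+1}_{md},x^k_{md})$ with weight $\Lambda_k$. This choice of inequalities follows \cite{kf,parkryu}. Their sum is
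\begin{equation}\label{fsum}
W_N\big(f(x^{N+1}_{ag})-f(x)\big)\le\sum_{k=1}^{N+1}\inp{G^k,Y^k-Y^{k-1}}-\sum_{k=1}^N\frac{\Lambda_k}{2L}\norm{G^{k+1}-G^k}^2.
\end{equation}
Let $U^k=W_k(x^{k+1}_{ag}-x)$. Then $U^0=Y^0$ and $U^N=Y^{N+1}$. For $1\le k\le N$, steps \eqref{xmd} and \eqref{xag} give
\[
Y^k-U^{k-1}=\frac{a_k}2(\hat x^k-x),\qquad U^k-Y^k=\frac{a_k}2(2x^{k+1}-\hat x^k-x).
\]
Thus the first sum in \eqref{fsum} equals
\[
\sum_{k=1}^N\Big(a_k\inp{G^k,x^{k+1}-x}+\frac{a_k}2\inp{G^{k+1}-G^k,2x^{k+1}-\hat x^k-x}\Big).
\]
Condition \eqref{cond} reads $\Lambda_k/(2L)\ge a_k^2/(8p)$. Using \eqref{d} and \eqref{xhat}, we get
\begin{equation}\label{fpart}
\begin{aligned}
W_N\big(f(x^{N+1}_{ag})-f(x)\big)\le\sum_{k=1}^N\Big(&a_k\inp{G^k,x^{k+1}-x}-2p\norm{d^{k+1}-d^k}^2\\
&+2p\inp{d^{k+1}-d^k,\hat x^{k+1}-2d^k-x}\Big).
\end{aligned}
\end{equation}

Finally, put $\mathcal E_k=\norm{\hat x^k-d^k-x}^2+\norm{d^k}^2$. Since $x^{k+1}=\frac12(\hat x^k+\hat x^{k+1})-d^k$, expanding the products shows that
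\[
\inp{\hat x^k-\hat x^{k+1},x^{k+1}-x}+\inp{d^{k+1}-d^k,\hat x^{k+1}-2d^k-x}-\norm{d^{k+1}-d^k}^2=\tfrac12(\mathcal E_k-\mathcal E_{k+1}).
\]
Adding \eqref{gpart} and \eqref{fpart} therefore bounds the left-hand side of \eqref{master} by $p(\mathcal E_1-\mathcal E_{N+1})\le p\norm{x^1-x}^2$.
\end{proof}

The following choice of weights will be used repeatedly.

\begin{corollary}\label{cor}
Let $0<m_k\le\sqrt{p/L}$ and $W_k=(m_1+\dots+m_k)^2$. Then \eqref{cond} holds and $\rho_k\le m_k^2/q+\nu_k^2/W_k$. If $q<\infty$, put $H=2qZ+2\sqrt{q^2Z^2+pqR^2}$. Then, on $\mathcal P(L,R,Z)$,
\begin{gather}
\norm{Ax^{N+1}_{ag}-b}\le\frac H{W_N},\qquad|F(x^{N+1}_{ag})-F(x^*)|\le\frac{\max\{pR^2,ZH\}}{W_N},\label{c1}\\
\Big(\sum_{k=1}^N\nu_k\Big)\norm{A\tilde x^{N+1}-b}\le\sqrt{pR^2+qZ^2}\quad\text{if some }\nu_k>0.\label{c2}
\end{gather}
\end{corollary}
\begin{proof}
We have $a_k=m_k(\sqrt{W_{k-1}}+\sqrt{W_k})$, so $a_k^2\le2m_k^2(W_{k-1}+W_k)\le4m_k^2W_k$. This proves the first two claims. Let $e=W_N\norm{Ax^{N+1}_{ag}-b}$. By \eqref{kkt}, $W_N(F(x^{N+1}_{ag})-F(x^*))\ge-Ze$. Hence \eqref{master} gives
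\[
\frac{e^2}{4q}-Ze+\norm{s^{N+1}}^2\le pR^2.
\]
It follows that $e\le H$ and $\norm{s^{N+1}}^2\le pR^2+qZ^2$. Also $W_N(F(x^{N+1}_{ag})-F(x^*))\le pR^2$ by \eqref{master}.
\end{proof}

\begin{remark}\label{rconst}
Take $a_k=2k$, so that $W_k=k(k+1)$, and take $p\ge L$ and $q=1/\beta$. Then \eqref{cond} holds. By \eqref{master} and Young's inequality, for every $N$ and $z$,
\begin{equation}\label{const}
F(x^{N+1}_{ag})-F(x^*)-\inp{z,Ax^{N+1}_{ag}-b}\le\frac{p\norm{x^1-x^*}^2+\norm z^2/\beta}{N(N+1)}.
\end{equation}
The penalty is $\rho_k=\beta k/(k+1)$ if $\nu_k=0$, and it is the constant $\beta$ if $\nu_k^2=\beta k$. So the growth of the penalty in \cite{xu,zhou} is not needed for the rate $O(1/N^2)$.
\end{remark}

\section{The worst-case instances}\label{s4}

In our instances $X$ is a simplex with $N+1$ vertices, the last of which is the solution. The function $g$ increases from one vertex to the next, so quickly that a subproblem with a limited penalty reveals only one new vertex. The gradient of $f$ at the solution and the multiplier make up for this increase, but neither can be discovered in time. We first describe the data that define such an instance.

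\medskip\noindent\textbf{Chains.}
A chain consists of a finite-dimensional Euclidean space $E=E_1\oplus\dots\oplus E_{N+1}$ with orthogonal, possibly trivial, summands, a point $\delta=\sum_j\delta_j$ with $\delta_j\in E_j$, vectors $c,u,\zeta\in\R^N_+$, and an $L$-smooth convex function $\phi$ on $E$ such that, for each $k$,
\begin{equation}\label{zero}
y\in E_1\oplus\dots\oplus E_{k-1}\quad\Longrightarrow\quad\nabla\phi(y)\in E_1\oplus\dots\oplus E_k.
\end{equation}
Its \emph{margins} are
\begin{equation}\label{margin}
\mu_k=\zeta_ku_k-\sum_{j=k}^Nc_j-\sum_{j=k+1}^{N+1}\inp{\nabla\phi(\delta),\delta_j},\qquad k=1,\dots,N.
\end{equation}
The chain is \emph{admissible} if $c_k\ge\beta_ku_k^2$ for all $k$.

The next lemma turns a chain into an instance by the resisting-oracle technique of \cite{ny}. We set $u_{N+1}=0$ and $0^{-2}=\infty$.

\begin{lemma}\label{resist}
Consider a chain with $\mu:=\min_k\mu_k\ge0$, and let $\omega,\sigma_1,\dots,\sigma_{N+1}>0$. Suppose that the $k$th subproblem of a method always satisfies
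\begin{equation}\label{barrier}
(\rho+\tau\omega^{-2})u_k^2\le c_k+\tau\sigma_k^2,\qquad k=1,\dots,N.
\end{equation}
Then there is an instance with $x^1=0$ and a KKT pair satisfying
\begin{equation}\label{norms}
\norm{x^*}^2=\norm\delta^2+4\sum_{k=1}^N\sigma_k^2+\sigma_{N+1}^2,\qquad\norm{z^*}=\norm\zeta,
\end{equation}
on which the errors of the method satisfy
\begin{equation}\label{errs}
Q(\bar x)\ge\mu,\qquad\norm{A\bar x-b}\ge\Big(\sum_{k=1}^Nu_k^{-2}\Big)^{-1/2}.
\end{equation}
There is also an instance with $x^1=0$ and \eqref{norms} on which $|F(\bar x)-F(x^*)|\ge\mu/2$.
\end{lemma}

\begin{proof}
Let $l=\dim E+3N+2$, $\R^n=\R^l\times\R^l$, $A(x',x'')=\omega x''$ and $b=0$. We embed $E$ and unit vectors $e'_1,\dots,e'_{N+1}$ isometrically in the first factor, and unit vectors $e''_1,\dots,e''_{N+1}$ in the second, all mutually orthogonal. Given such an embedding, let $\Pi$ be the orthogonal projection onto $E$ and put
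\begin{gather*}
w_j=\sum_{i\le j}\delta_i+2\sum_{i<j}\sigma_ie'_i+\sigma_je'_j+\frac{u_j}\omega e''_j,\qquad j=1,\dots,N+1,\\
X=\conv\{w_1,\dots,w_{N+1}\},\qquad f(x)=\phi(\Pi x).
\end{gather*}
The components along the $e'_i$ show that the $w_j$ are linearly independent. Let $g$ be a linear function with $g(w_j)=\sum_{i<j}c_i$.

Set $x^*=w_{N+1}$ and $z^*=-\omega^{-1}\sum_{k\le N}\zeta_kAe''_k$. Then $Ax^*=0$ and \eqref{norms} holds. For a convex combination $x=\sum_j\pi_jw_j$, convexity of $f$ gives
\begin{equation}\label{Qlow}
Q(x)\ge\inp{\nabla f(x^*),x-x^*}+g(x)-g(x^*)-\inp{z^*,Ax}=\sum_{k=1}^N\pi_k\mu_k\ge0.
\end{equation}
Thus $(x^*,z^*)$ is a KKT pair for every embedding.

We claim that if $v$ is orthogonal to $E_j$ for $j>k$ and to $e'_j,e''_j$ for $j\ge k$, and \eqref{barrier} holds for this $k$, then the solution $x=\sum_i\pi_iw_i$ of \eqref{sub} lies in $\conv\{w_1,\dots,w_k\}$. Suppose that $\pi_j>0$ for some $j>k$. We have $\inp{v,w_j-w_k}=0$, $g(w_j-w_k)\ge c_k$, and
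\[
\inp{Ax,A(w_j-w_k)}\ge-\pi_ku_k^2,\qquad\inp{x,w_j-w_k}\ge\sigma_k^2(\pi_k+2\pi_j)-\omega^{-2}\pi_ku_k^2.
\]
In the last inequality we kept the components along $e'_k$ and $e''_k$; all others contribute nonnegative terms. By \eqref{barrier}, the derivative of the objective of \eqref{sub} at $x$ in the direction $w_j-w_k$ is at least
\[
(1-\pi_k)c_k+\pi_k\big(c_k+\tau\sigma_k^2-(\rho+\tau\omega^{-2})u_k^2\big)+2\tau\sigma_k^2\pi_j>0.
\]
Moving a little weight from $w_j$ to $w_k$ would lower the objective. This contradiction proves the claim.

We now choose the embedding while the method runs. Each new direction is taken orthogonal to all directions already placed and to all vectors $y^i,v^i$ already submitted. When $y^k$ is submitted, we place $E_k$. We answer with the value and gradient of $\phi$ at the projection of $y^k$ onto $E_1\oplus\dots\oplus E_{k-1}$; by \eqref{zero}, this gradient involves only placed directions. When $v^k$ is submitted, we place $e'_k$ and $e''_k$. We answer with the minimizer of the objective of \eqref{sub} over $\conv\{w_1,\dots,w_k\}$ and the value of $g$ there. At the end we place $E_{N+1}$, $e'_{N+1}$ and $e''_{N+1}$, orthogonal also to $\bar x$. There is enough room, because the method produces only $2N+1$ vectors.

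By orthogonality and the claim, all answers are correct for the final instance. If $\bar x\notin X$, the errors are infinite. Otherwise write $\bar x=\sum_j\pi_jw_j$. Since $\inp{\bar x,e'_{N+1}}=0$, we have $\pi_{N+1}=0$. Now \eqref{Qlow} gives $Q(\bar x)\ge\mu$, and the Cauchy--Schwarz inequality gives $\norm{A\bar x}^2=\sum_k\pi_k^2u_k^2\ge(\sum_ku_k^{-2})^{-1}$.

For the last assertion, replace $c_N$ by $c_N+\mu$. The margins stay nonnegative and \eqref{barrier} still holds. None of the answers involves $c_N$, so the embedding, $\bar x$ and $F(\bar x)$ can be kept unchanged, while $F(x^*)$ increases by $\mu$. On one of the two instances, $|F(\bar x)-F(x^*)|\ge\mu/2$.
\end{proof}

\begin{remark}\label{radm}
For an admissible chain and $\rho\le\beta_k$, condition \eqref{barrier} holds for every $\tau>0$ if $\sigma_k=(1+u_k)/\omega$. Hence, if $\norm\delta<R$ and $\norm\zeta\le Z$, the instances of Lemma \ref{resist} belong to $\mathcal P(L,R,Z)$ for large $\omega$.
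\end{remark}

The smooth parts of our chains are Moreau envelopes of maxima of affine functions, a device used in \cite{gn}; the spacing of the pieces is modeled on \cite{drori,jang}. We add a coordinate with index $0$. It keeps the whole function hidden until a subproblem reveals that coordinate.

\begin{lemma}\label{block}
Let $J\ge1$ and $h_0>h_1>\dots>h_{J+1}>0$. There are an $L$-smooth convex function $\phi$ of $(y_0,\dots,y_J)$ and a point $\delta\in\R^{J+1}$ such that
\begin{itemize}
\item[(i)] $\nabla\phi(0)=0$, and if $y_i=0$ for all $i\ge j$, then $\partial_i\phi(y)=0$ for all $i>j$;
\item[(ii)] $\delta_0\,\partial_0\phi(\delta)=h_0$, $\delta_J\,\partial_J\phi(\delta)=-h_{J+1}$, and $\partial_j\phi(\delta)=0$ for $0<j<J$;
\item[(iii)] $L\delta_j^2=h_j^2/(h_j-h_{j+1})$ for $j<J$, and $L\delta_J^2=h_{J+1}^2/(h_J-h_{J+1})$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\lambda_j=\sqrt{L(h_j-h_{j+1})}$ for $0\le j\le J$. Define $\ell_0=0$ and
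\begin{gather*}
\ell_j(y)=\lambda_0y_0-\lambda_jy_j-(h_1-h_j)\quad(1\le j\le J),\\
\psi=\max_{0\le j\le J}\ell_j,\qquad\phi(y)=\min_{y'}\Big\{\psi(y')+\frac L2\norm{y-y'}^2\Big\}.
\end{gather*}
Then $\phi$ is convex and $L$-smooth, and $\nabla\phi(y)=L(y-y')$, where the minimizer $y'$ is characterized by $L(y-y')\in\partial\psi(y')$.

Since $\psi\ge0=\psi(0)$, we have $\nabla\phi(0)=0$. Let $j\ge1$ and $y_i=0$ for $i\ge j$. Let $y'$ be the minimizer obtained when $\psi$ is replaced by $\psi_j=\max_{i\le j}\ell_i$. Then $L(y-y')\in\conv\{\nabla\ell_0,\dots,\nabla\ell_j\}$. Hence $y'_i=0$ for $i>j$ and $0\le y'_j\le\lambda_j/L$. For $i>j$ it follows that
\[
\ell_j(y')-\ell_i(y')=h_j-h_i-\lambda_jy'_j\ge h_{j+1}-h_i\ge0.
\]
So $\psi(y')=\psi_j(y')$. As $\psi\ge\psi_j$, the point $y'$ is also the minimizer for $\psi$. This proves (i).

Put $\delta_j=h_j/\lambda_j$ for $j<J$ and $\delta_J=h_{J+1}/\lambda_J$, which gives (iii). The point $y'=\delta-\nabla\ell_J/L$ satisfies $\lambda_0y'_0=h_1$ and $\lambda_jy'_j=h_j$ for $1\le j\le J$. All pieces $\ell_j$ therefore vanish at $y'$. Thus $\nabla\ell_J\in\partial\psi(y')$ and $\nabla\phi(\delta)=\nabla\ell_J$, which gives (ii).
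\end{proof}

We next build a chain that delays a method for $K$ iterations. The iterations in a set $I$ are delayed by the smooth term, and the others by the penalty bound.

\begin{lemma}\label{gapchain}
Let $p,q,\epsilon>0$, $1\le K\le N$ and $I\subseteq\{1,\dots,K\}$. Put $m_k=\sqrt{p/L}$ for $k\in I$ and $m_k=\sqrt{q\beta_k}$ otherwise. There is an admissible chain with
\begin{equation}\label{step}
\mu_k=\epsilon\quad(k\le K),\qquad\mu_k=0\quad(k>K),
\end{equation}
and $p\norm\delta^2+q\norm\zeta^2=T^2\epsilon$, where $T<3\sum_{k\le K}m_k$. If $I=\{1,\dots,K\}$, then $\zeta=0$, and if $I=\emptyset$, then $\delta=0$. In these two cases, $T<m\bar t_K$ provided that $m_1=\dots=m_K=m$.
\end{lemma}

\begin{proof}
Call a maximal set of consecutive elements of $I$ a run. Form a list with one \emph{ordinary link} of parameter $m_k$ for each $k=1,\dots,K$, and insert a \emph{closing link} of parameter $\sqrt{p/L}$ after each run. Each link will have an entry level $h$ and an exit level $h'$ with $h>h'>0$. The exit level of a link is the entry level of the next, and the last exit level is $\epsilon$.

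Given the levels, we define the chain. For $k\le K$ outside $I$, whose link has levels $h,h'$, put
\[
c_k=h-h',\qquad u_k=\sqrt{c_k/\beta_k},\qquad\zeta_k=h/u_k.
\]
All other entries of $c,u,\zeta$ are zero. For a run $\{k_0,\dots,k_0+J-1\}$, apply Lemma \ref{block} to the levels $h_0>\dots>h_{J+1}$ of its $J$ ordinary links and its closing link, and let coordinate $j$ span $E_{k_0+j}$. Different runs use different spaces, because $k_0+J\notin I$. The remaining $E_k$ are trivial. Let $\phi$ be the sum of the functions of the runs, and let $\delta$ collect their points. Then $\phi$ is $L$-smooth, \eqref{zero} follows from Lemma \ref{block}(i), and the chain is admissible.

We compute the margins from Lemma \ref{block}(ii). A run lying entirely after $k$ contributes $-(h_0-h_{J+1})$ to \eqref{margin}, and a run lying entirely before $k$ contributes nothing. An index $j\notin I$ with $k\le j\le K$ contributes $-c_j$. In each case a nonzero contribution is minus the corresponding drop in level. If $k\le K$ is outside $I$, the only other term is $\zeta_ku_k$, the entry level of its link. If $k$ lies in a run, the only other term is $h_{J+1}$, the exit level of that run. In both cases the sum telescopes to $\epsilon$. For $k>K$ all terms vanish. This proves \eqref{step}.

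It remains to choose the levels. By Lemma \ref{block}(iii) and the definition of $\zeta$, a link of parameter $m$ contributes to $p\norm\delta^2+q\norm\zeta^2$ the cost
\[
\frac{m^2h^2}{h-h'}\quad\text{if it is ordinary},\qquad\frac{m^2h'^2}{h-h'}\quad\text{if it is closing}.
\]
We show by induction that each initial part of the list has a number $T$ such that, for any prescribed final level, its total cost can be made $T^2$ times that level. For the empty list, $T=0$. Append a link with prescribed exit level $h'$. If it is ordinary, choose $h=h'(1+m/\sqrt{m^2+T^2})$. If it is closing, then $T>0$ and we choose $h=h'(1+m/T)$. Adding its cost to $T^2h$ gives $T_+^2h'$, where respectively
\[
T_+=m+\sqrt{m^2+T^2}\le T+2m,\qquad T_+=\sqrt{T^2+2mT}<T+m.
\]
Each closing link follows an ordinary link of the same parameter, so finally $T<3\sum_{k\le K}m_k$. In the two special cases with equal parameters, the $K$ ordinary links give $T=2mt_K$ and are followed by at most one closing link. Lemma \ref{tk} then gives $T<m\bar t_K$.
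\end{proof}

\noindent\textbf{Sums of chains.}
To add finitely many chains, take the orthogonal sum of their spaces $E_k$ for each $k$, and add their functions, their points $\delta$, and their numbers $c_k$, $u_k^2$ and $\zeta_k^2$. The functions act on separate variables, so the result is a chain. It is admissible if the summands are, and $\norm\delta^2$ and $\norm\zeta^2$ add. By the Cauchy--Schwarz inequality for the term $\zeta_ku_k$, each of its margins is at least the sum of the corresponding margins.

This operation converts delays into infeasibility. We use one chain of every length $K$, and spend its margin on making the $K$th vertex infeasible.

\begin{lemma}\label{convert}
Let $T_1,\dots,T_N>0$. Suppose that for every $K\le N$ and $\epsilon>0$ there is an admissible chain with margins \eqref{step}, $\norm\delta^2<R^2T_K^2\epsilon$ and $\norm\zeta^2\le Z^2T_K^2\epsilon$. Then
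\[
\Gap_N\ge\frac1{T_N^2},\qquad\Obj_N\ge\frac1{2T_N^2},\qquad\Feas_N\ge\frac1{\sum_{k=1}^NT_k\sqrt{\beta_k}}.
\]
\end{lemma}

\begin{proof}
The first two bounds follow from Lemma \ref{resist} and Remark \ref{radm} with $K=N$ and $\epsilon=T_N^{-2}$. For the third, put $\Sigma=\sum_kT_k\sqrt{\beta_k}$ and $\epsilon_K=\sqrt{\beta_K}/(T_K\Sigma)$. Add the $N$ chains given by the pairs $(K,\epsilon_K)$ and one more admissible chain, defined by
\[
E=\{0\},\qquad\zeta=0,\qquad c_k=\epsilon_k,\qquad u_k^2=\epsilon_k/\beta_k.
\]
The $k$th margins of the first $N$ chains sum to $\sum_{K\ge k}\epsilon_K$, and that of the last chain is $-\sum_{K\ge k}\epsilon_K$. So the sum has nonnegative margins. Since $\sum_KT_K^2\epsilon_K=1$, it has $\norm\delta<R$ and $\norm\zeta\le Z$. It also satisfies $\sum_ku_k^{-2}\le\sum_k\beta_k/\epsilon_k=\Sigma^2$. Now apply \eqref{errs}.
\end{proof}

\section{The optimal convergence rates}\label{s5}

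We now combine Sections \ref{s3} and \ref{s4}, beginning with the cases in which the leading constants agree. Recall that $\bar t_k=k+2+\frac12\ln k$.

\begin{theorem}\label{sharp}
In the model of Section \ref{s2}, the following hold.
\begin{itemize}
\item[(i)] For all positive $\beta_k$, all $N$ and $Z=0$,
\begin{equation}\label{two}
\frac{\sqrt L\,R}{\sum_{k=1}^N\bar t_k\sqrt{\beta_k}}\le\Feas_N\le\frac{\sqrt L\,R}{\sum_{k=1}^Nk\sqrt{\beta_k}}.
\end{equation}
\item[(ii)] If $L,R,Z$ are fixed and $\beta_k\to\infty$, then as $N\to\infty$,
\[
\Feas_N\sim\frac{\sqrt L\,R}{\sum_{k=1}^Nk\sqrt{\beta_k}},\qquad\Obj_N\sim\frac{LR^2}{N^2}.
\]
In particular, $\Feas_N\sim\frac52\sqrt{L/\beta}\,R\,N^{-5/2}$ for $\beta_k=\beta k$.
\item[(iii)] If $\beta_k=\beta$ for all $k$, then for all $N$ and $Z\ge0$,
\[
\frac{LR^2+Z^2/\beta}{\bar t_N^{\,2}}\le\Gap_N\le\frac{LR^2+Z^2/\beta}{N(N+1)}.
\]
\end{itemize}
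\end{theorem}

\begin{proof}
(i) Lemma \ref{gapchain} with $p=R^{-2}$ and $I=\{1,\dots,K\}$ verifies the hypothesis of Lemma \ref{convert} for $Z=0$ and $T_K=\bar t_K/(\sqrt LR)$. This gives the lower bound. For the upper bound, run Algorithm \ref{alg} with $p=L$, $q=\infty$, $W_k=k^2$ and $\nu_k=k\sqrt{\beta_k}$. Then \eqref{cond} holds and $\rho_k=\beta_k$. Since $z^*=0$, we have $F\ge F(x^*)$ on $X$, so \eqref{master} gives $\norm{s^{N+1}}\le\sqrt LR$. The output $\tilde x^{N+1}$ satisfies the bound.

(ii) For $Z=0$ we have $\Obj_N=\Gap_N\ge LR^2/\bar t_N^{\,2}$, by the same use of Lemma \ref{convert}. This bound and the lower bound in \eqref{two} persist for all $Z\ge0$. For the upper bounds, fix $\vartheta\in(0,1)$ and apply Corollary \ref{cor} with
\[
p=L,\qquad q=\vartheta,\qquad m_k=\min\{1,\vartheta\sqrt{\beta_k}\},\qquad\nu_k^2=(1-\vartheta)\beta_kW_k.
\]
Then $\rho_k\le\beta_k$. Also $\sqrt{W_k}=k-O(1)$, because $m_k=1$ for large $k$. By \eqref{c2},
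\[
\Feas_N\le\frac{\sqrt{LR^2+\vartheta Z^2}}{\sqrt{1-\vartheta}\,\sum_{k=1}^N\sqrt{W_k\beta_k}}.
\]
For small $\vartheta$ we have $ZH\le LR^2$, so \eqref{c1} gives $\Obj_N\le LR^2/W_N$. The series $\sum k\sqrt{\beta_k}$ diverges, and $\sqrt{W_k}\sim k\sim\bar t_k$. Hence the partial sums of $\sqrt{W_k\beta_k}$, $k\sqrt{\beta_k}$ and $\bar t_k\sqrt{\beta_k}$ are asymptotically equal. Let $N\to\infty$ and then $\vartheta\to0$. The last statement follows from $\sum_{k\le N}k^{3/2}\sim\frac25N^{5/2}$.

(iii) The upper bound is \eqref{const} with $p=L$. For the lower bound, use Lemma \ref{gapchain} with $K=N$, $p=L$ and $q=1/\beta$, so that $m_k=1$. Add the chain with $I=\{1,\dots,N\}$ and $\epsilon=LR^2/\bar t_N^{\,2}$ to the chain with $I=\emptyset$ and $\epsilon=Z^2/(\beta\bar t_N^{\,2})$, omitting the second if $Z=0$. The sum has $\norm\delta<R$ and $\norm\zeta\le Z$. Lemma \ref{resist} and Remark \ref{radm} finish the proof.
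\end{proof}

\begin{remark}
The objective rate $LR^2/N^2$ in (ii) is the known optimal rate without linear constraints \cite{drori,jang}. What (ii) adds for the objective is that arbitrarily slow penalty growth suffices to reach it.

The two constants in (ii) are approached by two different averages from one run. For $\beta_k=\beta k$, a single point attains both optimal orders if $N$ is known in advance. Take $p=L$, $q=1/(\beta N)$, $m_k=\sqrt{k/N}$ and $\nu_k=0$ in Corollary \ref{cor}. Then $\rho_k\le\beta k$ and $W_N\ge4N^2/9$. So \eqref{c1} gives $|F(x^{N+1}_{ag})-F(x^*)|=O(N^{-2})$ and
\[
\norm{Ax^{N+1}_{ag}-b}\le\frac{9\sqrt{L/\beta}\,R}{2N^{5/2}}+\frac{9Z}{\beta N^3}.
\]
\end{remark}

The next result is uniform in all parameters and assumes nothing about the growth or monotonicity of the penalties.

\begin{theorem}\label{general}
Let $Z>0$ and $M_k=\sum_{i=1}^k\min\{1/(\sqrt LR),\ \sqrt{\beta_i}/Z\}$. In the model of Section \ref{s2}, for all positive $\beta_k$ and all $N$,
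\[
\frac1{18M_N^2}\le\Obj_N\le\frac5{M_N^2},\qquad\frac1{3\sum_{k=1}^NM_k\sqrt{\beta_k}}\le\Feas_N\le\frac{\sqrt6}{\sum_{k=1}^NM_k\sqrt{\beta_k}}.
\]
\end{theorem}

\begin{proof}
Use Lemma \ref{gapchain} with $p=R^{-2}$, $q=Z^{-2}$ and $I=\{k\le K:p/L\le q\beta_k\}$. Then $m_k=M_k-M_{k-1}$ for $k\le K$, where $M_0=0$. So Lemma \ref{convert} applies with $T_K=3M_K$ and gives both lower bounds.

For the upper bounds use Corollary \ref{cor} with $p=R^{-2}$ and $W_k=M_k^2$. With $q=Z^{-2}$ and $\nu_k=0$, we have $\rho_k\le\beta_k$ and $ZH=2+2\sqrt2<5$, and \eqref{c1} bounds $\Obj_N$. With $q=2Z^{-2}$ and $\nu_k=M_k\sqrt{\beta_k/2}$, we again have $\rho_k\le\beta_k$, and \eqref{c2} bounds $\Feas_N$.
\end{proof}

\begin{remark}
An affine $f$ is $L$-smooth for every $L>0$. For such $f$, Theorem \ref{general} with small $L$ bounds the constraint violation by $2\sqrt6\,Z/(\sum_k\sqrt{\beta_k})^2$, which is $O(N^{-3})$ for $\beta_k=\beta k$. The loss of the factor $\sqrt N$ is thus due to the linearized term.

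One might also expect $\Obj_N$ to have the order of $LR^2/N^2+Z^2/(\sum_k\sqrt{\beta_k})^2$, the sum of Nesterov's rate for the primal and G\"uler's rate for the dual. This is false. Let $L=R=Z=1$, and let $\beta_k=N^2$ at $K\ge1$ iterations and $\beta_k=N^{-2}$ at the others. That sum is at most $2/N^2$. However, $M_N\le K+1$, so $\Obj_N\ge1/(18(K+1)^2)$.
\end{remark}

So far $\tau$ has been unrestricted. The quadratic part of \eqref{sub} has condition number at most $1+\norm A^2\rho/\tau$, with equality if $A$ has a nontrivial kernel. Our last result shows what can be achieved when the ratio $\rho/\tau$ is limited.

\begin{theorem}\label{ratio}
Let $\chi_k>0$ and $C=\sum_{k=1}^N\sqrt{\chi_k}$. If a method always uses $\rho\le\chi_k\tau$ at iteration $k$, then, however large its penalties are,
\[
\sup_{\mathcal P(L,R,Z)}\norm{A\bar x-b}\ge\frac R{2C},\qquad\sup_{\mathcal P(L,R,Z)}Q(\bar x)\ge\frac{RZ}{2C}.
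\]
\end{theorem}

\begin{proof}
Let $0<r<R/(2C)$. Take the chain with $E=\{0\}$, $c=0$, $u_k^2=r^2C/\sqrt{\chi_k}$ and $\zeta_k=Zr/u_k$. Then $\sum_ku_k^{-2}=r^{-2}$, $\norm\zeta=Z$, and all margins equal $Zr$. Condition \eqref{barrier} holds with $\sigma_k^2=(\chi_k+\omega^{-2})u_k^2$ for $k\le N$. Put $\sigma_{N+1}=1/\omega$. As $\omega\to\infty$, the value of $\norm{x^*}^2$ in \eqref{norms} tends to $4\sum_k\chi_ku_k^2=4r^2C^2<R^2$. Apply Lemma \ref{resist} with large $\omega$, and let $r\to R/(2C)$.
\end{proof}

\begin{remark}\label{rratio}
GLALM has $\chi_k=\kappa\gamma k^2/(2\eta)$, so $2C=N(N+1)\sqrt{\kappa\gamma/(2\eta)}$. Its worst-case constraint violation therefore has the exact order $N^{-2}$, and any method with the rate $N^{-5/2}$ must use larger ratios. The method in the proof of Theorem \ref{sharp}(i) has $\chi_k=k^2\beta_k/(4L)$, and its guarantee in \eqref{two} equals $R/(2C)$. So for $Z=0$ it is exactly optimal for its own ratios.

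Suppose now that a method with the ratios of GLALM guarantees
\[
Q(\bar x)\le\frac{p\norm{x^1-x^*}^2+q\norm{z^*}^2}{N(N+1)}
\]
on all instances, where $p,q>0$. Theorem \ref{ratio} with $R=p^{-1/2}$ and $Z=q^{-1/2}$ gives $pq\ge\eta/(2\kappa\gamma)$. Algorithm \ref{alg} with $a_k=2k$, $\nu_k=0$, $p=\eta/2\ge L$ and $q=1/(\kappa\gamma)$ has exactly these ratios, and by \eqref{const} it attains equality. Thus, with the ratios and the coefficient of $\norm z^2$ unchanged, the factor $1/(2-\alpha)$ in \eqref{source} can be lowered to $1/2$ and no further.
\end{remark}

\section{Conclusion}\label{s6}

We have determined what deterministic linearized augmented Lagrangian methods can achieve with prescribed penalties. The results hold up to absolute constants for all penalties, and with sharp leading constants when the penalties tend to infinity. The penalties of GLALM permit the feasibility rate $N^{-5/2}$ and no better, and its rate $N^{-2}$ is already attainable with a constant penalty. If instead its ratios of penalty to proximal parameter are kept, the product of the two coefficients in its gap bound can be reduced by exactly the factor $2/(2-\alpha)$.

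These statements count gradients and exact subproblem solutions, not the work needed to solve the subproblems. The lower bounds use instances whose dimension and constraint norm depend on $N$. Randomized methods, instances with a prescribed bound on $\norm A$, and the best pair of constants attainable at a single output point are not settled here.

\end{document}
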